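# Failure of Fast Decaying and Hardness of Local Policy Search in Binary Multi-Agent MDP with Tree Dependence Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qu and Li studied average-reward multi-agent MDPs in which agents with binary states sit on a one-directional tree. They showed that near-optimal local policies can be found efficiently when the influence of one agent on another decays exponentially with distance, and they conjectured that this "fast decaying property" holds very generally. We prove that it can fail completely, even on a line whose transition probabilities all lie in a fixed interval $[\varepsilon,1-\varepsilon]$. The action of the root can determine, with probability $0.99$, the stationary state of an agent arbitrarily far away. On trees with the same bound on the probabilities, no polynomial-time algorithm finds local policies with any nontrivial guarantee on the reward per agent, unless $\mathsf{NP}\subseteq\mathsf{P/poly}$. The construction also gives a two-state, one-sided, nearest-neighbor system with two stationary distributions, whose uniformly positive transition probabilities depend on the site but not on time.

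## I. Introduction

Scalable methods for networked Markov Decision Processes (MDP) rely on distant agents having little effect on each other. With discounted rewards, the discount factor guarantees this. With average rewards, the decay has to come from the dynamics.

Qu and Li [1] considered the simplest setting for this question. Each agent stores one bit and is influenced only by its parent in a tree. They proved exponential decay under equality constraints on the transition probabilities and a contraction condition. Supported by simulations, they conjectured that it holds for a much wider range of parameters.

Some restriction is necessary, because nearly noiseless agents can simply copy a bit down a line. The natural one is that every transition probability lies in $[\varepsilon,1-\varepsilon]$. All information must then cross every agent, and each agent has one noisy bit of memory, no feedback and no clock. *Does this force distant influence to vanish, and does it make the search for local policies tractable?*

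**Our Contributions.** We answer both questions negatively, in exactly the model of [1]. Theorem 1 shows that influence need not decay at all. Theorem 3 shows that the difficulty affects every efficient algorithm, whether or not it uses truncation.

The proof has two parts. First, long chains of two-state agents can perform Boolean operations and time shifts on several signals that share one binary wire. Second, once these operations are accurate enough, they can be composed into much more accurate ones without changing $\varepsilon$. The main obstacle is that, without a clock, different patterns travel at slightly different speeds. A coupling argument removes this drift.

### A. Related Work

**Locality in Multi-Agent MDPs.** Exponential decay for discounted rewards is proved in [2]. For average rewards, [3] assumes a Dobrushin condition, [4] weakens it to a spectral condition, and [5] builds on this type of decay. A reduction from graph coloring in [3, App. A.2] shows hardness on general graphs. It does not apply to trees.

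**The Positive Rates Problem.** Tsirelson [6] stored a bit in a noisy one-dimensional medium using rules that depend on both position and time. Gács [7] did so with homogeneous rules and a very large alphabet. In the other direction, Gray [8] proved ergodicity for homogeneous attractive nearest-neighbor spin systems with positive rates. The homogeneous binary one-sided problem is listed as open in [9]. Corollary 2 gives a counterexample, in discrete time, once the rule may depend on the site. We know of no earlier counterexample that is binary, one-sided, nearest-neighbor and time-independent.

**Fault-Tolerant Computation.** Majority voting goes back to von Neumann [10], and recursive simulation of a fixed set of gadgets to [6], [7]; see [11] for a recent account. We treat unreadable values by Kleene's three-valued logic, as in [12]. Lemma 7 uses morphological opening and closing [13]. The averaging over masks in Lemma 9 resembles dynamical decoupling [14], and Lemma 12 is in the spirit of Bernoulli factories [15].

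## II. Problem Formulation

**Dependence Graph and Transition Probabilities.** As in [1], agents $1,\dots,n$ form a tree directed away from the root $1$. Agent $i$ has a state $s_i$ and an action $a_i$ in $\{0,1\}$. Agents update simultaneously and independently. The law of $s_i(t+1)$ depends only on $s_i(t)$, $a_i(t)$ and the current state of the parent. An instance is *$\varepsilon$-positive* if all these transition probabilities lie in $[\varepsilon,1-\varepsilon]$.

**Local Policy and Reward.** A local policy $\zeta$ sets $a_i=\zeta_i(s_i)$. Let $\pi_i(\zeta)$ be the stationary law of $s_i$. The average reward is $R(\zeta)=\sum_i\mathbb E_{\pi_i(\zeta)}r_i(s_i)$, where $r_i$ takes values in $[0,1]$.

**Truncation.** Let $\hat\pi_i^k(\zeta)$ be the stationary law of $s_i$ when the states of its $k$-hop parent are replaced by independent fair bits.

**Definition 1** ([1]). An instance is *$(C,\rho)$-fast decaying* if $\|\pi_i(\zeta)-\hat\pi_i^k(\zeta)\|_1\le C\rho^k$ for all $i$, $k$ and $\zeta$.

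The question is whether $C$ and $\rho<1$ can be independent of $n$.

**Theorem 1.** *For every $\gamma\in(0,1/2)$ there is $\varepsilon>0$ such that, for infinitely many $n$, some $\varepsilon$-positive line of $n$ agents has the following property. Only the root's action affects the transitions, and under a policy $\zeta^b$ in which the root always plays $b\in\{0,1\}$, the stationary probability of $s_n=b$ is at least $1-\gamma$. Consequently,*
$$\max_{b}\|\pi_n(\zeta^b)-\hat\pi_n^k(\zeta^b)\|_1\ge1-2\gamma\qquad(1\le k<n).$$

**Corollary 2.** *There are $\varepsilon>0$ and maps $p_i:\{0,1\}^2\to[\varepsilon,1-\varepsilon]$, $i\ge0$, such that the probabilistic cellular automaton in which $s_i$ becomes $1$ with probability $p_i(s_i,s_{i+1})$ has two distinct stationary distributions.*

**Theorem 3.** *For every $\gamma\in(0,1/3)$ there is $\varepsilon>0$ such that, unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, no polynomial-time algorithm on $\varepsilon$-positive trees distinguishes $\max_\zeta R(\zeta)\ge(1-\gamma)n$ from $\max_\zeta R(\zeta)\le\gamma n$. Nor can one always return a local policy within $(1-3\gamma)n$ of optimal.*

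**Notation Conventions.** A *signal* is a sequence $x\in\{0,1\}^{\mathbb Z}$ indexed by time. An agent with rule $p$ turns its parent's signal $x$ into
$$y(t+1)=\mathbf 1\{U(t)<p(y(t),x(t))\},$$
where the *random numbers* $U(t)$ are independent and uniform on $[0,1]$. Positivity makes $y$ well defined. The *memory* of the agent is $(1-\max_x|p(1,x)-p(0,x)|)^{-1}$. A *cascade* is a finite line of agents, and its memory is the sum of theirs. Whenever we compare two executions of a cascade, they use the same random numbers.

**Lemma 4.** *Start a cascade of memory $\mu$ twice at time $s$, from arbitrary states, with inputs that agree on $[s,t]$. The outputs agree on $[s+3j\mu,t]$ with probability at least $1-2^{-j}$.*

*Proof.* Once the inputs of an agent agree, its two copies merge within a geometric time whose mean is at most its memory. So all agents merge in expected time at most $\mu$. Apply Markov's inequality $j$ times. ∎

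## III. Reliable Cascades

**Overview.** We define a *kit*, a finite set of cascades that operate on encoded signals. Proposition 5 builds one kit from two-state agents. Proposition 6 builds a better kit from copies of a given one. Iterating it proves Theorem 1.

### A. Definition of a Kit

A *code with $m$ tracks* has a *unit*, a whole number of steps in which we measure all times. It also has a translation-invariant rule that may declare that *track $i$ of $x$ reads $b$ at time $t$*. The rule depends only on $x$ on $[t-1,t+1]$. It never declares both bits, and it may declare neither. A *$b$-run* is an interval on which a track reads $b$. A *color* is a vector of track values.

A *gadget* is a cascade together with a *delay*, a whole number of steps that we subtract from the time index of its output. It *keeps* a track *with jitter $J$* if the output track reads $b$ at $t$ whenever the input track reads $b$ on $[t-J,t+J]$.

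**Definition 2.** An *$(m,N,\delta,\eta)$-kit* is a code with $m$ tracks and the following gadgets, each with memory and absolute delay at most $N$. For every input (or pair of inputs) and every unit interval, each guarantee must hold at all $t$ in that interval with probability at least $1-\eta$. In items 1–5, tracks not mentioned are kept with jitter $\delta$.

1. *Gates* $u_i:=f(u_j,u_k,u_l)$, for all tracks and all Boolean $f$. Track $i$ reads $b$ at $t$ whenever the operands that read a constant on $[t-\delta,t+\delta]$ force $f=b$.
2. *Shifts*, one per track. The track reads $b$ at $t$ whenever it read $b$ on $[t-1-\delta,t-1+\delta]$.
3. *Resolvers*, one per track. All tracks are kept with jitter $N$. The resolved track either reads $0$ at $t$ or has a $1$-run of length $3$ inside $[t-N,t+N]$.
4. *Dials*, one per track. Some marked agents each have a parameter in $[0,1]$, which acts continuously and only on their transition probabilities from state $0$. The other tracks are kept for all parameter values. If all parameters equal $b\in\{0,1\}$, the dialed track reads $b$.
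5. An *eraser*. If all tracks of two inputs read $0$ on $[t-N,t+N]$, then the two output signals are equal at $t$.
6. A *source*. On the constant input $x\equiv b$, track $1$ reads $b$.

A kit also has a *sink*, with some *sink error* $e$. If track $1$ of its input reads $b$ on $[t-N,t+N]$, its output bit at $t$ equals $b$ with probability at least $1-e$.

The eraser's guarantee concerns the signals themselves, and not just what they read. It prevents hidden details of a signal from affecting its speed for long.

### B. Existence and Amplification

Let $c$ be a large absolute constant, chosen in Section IV. An *$N$-kit* is a $(10c,N,N^{-c},N^{-12c^2})$-kit.

**Proposition 5.** *For every large $N$ there are $\varepsilon>0$ and an $N$-kit made of $\varepsilon$-positive agents, with sink error at most $1/N$.*

The proof is in the Appendix.

**Proposition 6.** *For large $N$, copies of the gadgets of an $N$-kit can be concatenated to form an $N^2$-kit. The largest number of agents in a gadget grows by a factor $N^{O(1)}$. The new sink is longer than the old one and ends with it, and the sink error grows by at most $5/N$.*

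*Proof of Theorem 1.* Start with a large $N$ and iterate Proposition 6. This gives $N^{2^j}$-kits for all $j$, with one common $\varepsilon$ and sink errors at most $12/N$. In each kit, follow the source by the sink. Make the first agent the root, with its action in place of its input. The last agent is in state $b$ with probability at least $1-13/N\ge1-\gamma$.

For $k<n$, the truncated law $\hat\pi_n^k$ does not depend on $b$. The displayed bound follows from the triangle inequality. ∎

*Proof of Corollary 2.* The sinks are nested, so numbering their agents backwards from the output defines $p_0,p_1,\dots$. For each $b$, take a subsequential limit of the stationary laws of the lines above. Stationarity passes to the limit because updates are local. The two limits have different marginals at site $0$. ∎

## IV. Amplifying a Kit

Throughout this section we have an $(m,N,\delta,\eta)$-kit with
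$$m\ge2c,\qquad N\ge N_0(m),\qquad \delta\le N^{-c},\qquad 2^{-\sqrt N}\le\eta\le\delta^c.\tag{1}$$
Multiplicative constants may depend on $m$. Exponents written $O(1)$ are absolute and do not depend on $c$ or $m$. We choose $c$ much larger than all of them and than the number of work tracks used below.

A *program* is a concatenation of gadgets, called its *calls*. A *failure* is a violation of a guarantee by one call on one unit interval. Given everything upstream, it has probability at most $\eta$.

By Lemma 4, a program of $k$ calls has *range* $O(kN^2)$. That is, except with probability $2^{-N}$, its output on an interval is determined by the input and random numbers within that distance. In particular, $O(1)$ calls have range less than $N^3$. For a fixed input, events separated by twice the range are independent up to such errors. We ignore events of probability $2^{-N}\eta^{-O(1)}$, which is much smaller than $\eta^2$.

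Unless stated otherwise, we describe programs in the absence of failures in a time window. Conclusions hold on that window shortened by the range. A program of $N^{O(1)}$ calls accumulates less than one unit of $\delta$-jitter.

### A. Basic Programs

To shift a track by $-1$, shift all the others and add one unit to the delay.

$\mathrm{Spread}_M$ repeats $u:=u\vee u^+\vee u^-$ a total of $M$ times, where $u^\pm$ are copies of $u$ shifted by $\pm1$. At each end, it lengthens every $1$-run of length at least $2$ by $M-O(\delta M)$ or more, and shortens every $0$-run by at most $M+O(\delta M)$. $\mathrm{Shrink}_M$ is the same with $0$ and $1$ exchanged.

To *mask by $v$* is to add the color $v$ to the tracks modulo $2$. For each $v\in\{0,1\}^m$ in turn, $\mathrm{Flush}$ masks by $v$, calls the eraser, and masks by $v$ again. If two inputs read the same constant color on $[t-N^3,t+N^3]$, their outputs under Flush agree at $t$.

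**Lemma 7.** *Let $M\ge N^2$ and $g=N+\delta M$. There is a program $\mathrm{Reg}_M$ of $O(M)$ calls that acts on one track and keeps the others, apart from two work tracks, with jitter $O(g)$. It has the following properties.*

1. *For any input, the track becomes an alternation of $0$-runs and $1$-runs of length at least $M/10$, separated by gaps of length $O(g)$.*
2. *Every run of length at least $3M$ survives, losing $O(g)$ at each end.*
3. *If every length-$M$ subinterval of $[t-4M,t+4M]$ contains a $0$-run of length $2$, the output reads $0$ at $t$.*

*Proof.* Apply $\mathrm{Shrink}_M$, the resolver and $\mathrm{Spread}_M$. Then do the same with $0$ and $1$ exchanged and with $M/10$ in place of $M$. Items 2 and 3 follow from the effects of Spread and Shrink on runs.

For item 1, let $A$ be the union of the $1$-runs of length $3$ just after the first resolver. After the first half, points within $M-O(g)$ of $A$ read $1$, and points farther than $M+O(g)$ from $A$ read $0$. So the track consists of $1$-runs of length at least $1.9M$, separated by stretches that read $0$ except within $O(g)$ of their ends.

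The corresponding set $A'$ of $0$-runs in the second half lies in these stretches, at distance at least $M/10-O(g)$ from their ends. It contains every point of a stretch at distance $M/10+O(g)$ or more from the ends. A stretch that misses $A'$ is therefore filled with $1$. A stretch that meets $A'$ has length at least $M/5-O(g)$, and finally reads $0$ except within $O(g)$ of its ends. ∎

The next program creates a pattern at a prescribed scale. Put
$$J=N^5,\qquad L=N^7,\qquad W=N^{25}.$$

**Lemma 8.** *There is a program $\mathrm{Stripes}$ of $O(L)$ calls that writes a track $z$, sets four work tracks to $0$, and keeps the others with jitter $J$. For every input:*

1. *for each $t$, track $z$ reads $1$ on $[t-L,t+L]$ with probability at least $2N^{-12}$;*
2. *every interval of length $W$ contains a $0$-run and a $1$-run of $z$ of length $2L$.*

*Proof.* Write $h=N^3$ and $p=N^{-11}$. Let $K_\lambda$ consist of the eraser, the dial on a work track $w$ with all parameters equal to $\lambda$, and the resolver on $w$. Say that a unit interval *fires* if afterwards $w$ does not read $0$ on all of it.

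Fix one input whose tracks all read $0$ within distance $h$ of $[0,1]$. Such an input exists, since gates can write constants. Let $\varphi(\lambda)$ be the probability that $[0,1]$ fires on this input. It is continuous by Lemma 4. Moreover $\varphi(0)=O(N\eta)$ and $\varphi(1)=1-O(N\eta)$. Choose $\lambda$ with $\varphi(\lambda)=p$.

By the eraser's guarantee and Lemma 4, *any* unit interval whose $h$-neighborhood reads $0$ on all tracks then fires with probability $p\pm O(h\eta)$.

Call the tracks to be kept the data tracks. Apply $\mathrm{Reg}_{N^4}$ to each of them and set $z:=0$. Then do the following for each data color $v$:

- Mask by $v$, and set the work tracks other than $z$ to $0$.
- Run $K_\lambda$, and apply $\mathrm{Spread}_h$ to $w$.
- Write on a track $y$ the indicator that all data tracks are $0$, and apply $\mathrm{Shrink}_{10h}$ to $y$.
- Set $z:=z\vee(w\wedge y)$, and mask by $v$ again.

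Finally apply $\mathrm{Spread}_{2L}$ to $z$ and clear the other work tracks. The data tracks have jitter $O(N^4)\le J$.

By Lemma 7(1), in the turn of $v$ the track $y$ reads $0$ except at points whose $9h$-neighborhood has constant data color $v$. It reads $1$ where the $11h$-neighborhood has this color. Earlier turns left $z$ reading $0$ near all these points, so the firing estimate applies wherever firing can affect $z$.

Hence, before the final Spread, $z$ fails to read $0$ on a given unit interval with probability $O(hp)$. Since $Lhp=1/N$, the final $z$ reads $0$ on $[t-L,t+L]$ with probability at least $1/2$.

On the other hand, $[t,t+N^4]$ meets only $O(1)$ gaps, so it contains a unit interval whose $13h$-neighborhood has constant data color. This interval fires in that color's turn with probability at least $p/2$. The resolver then provides a $1$-run, which is spread over $[t-L,t+L]$. This proves item 1.

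Stripes has range below $N^{10}$. An interval of length $W$ contains $N^{13}$ test points spaced $N^{11}$ apart. At each, either kind of run appears with probability at least $N^{-12}$, and these events are independent up to ignored errors. This proves item 2. ∎

### B. Reducing the Jitter

Repeating a shift multiplies its length and its jitter by the same factor, so it does not improve $\delta$. The next lemma improves $\delta$ by showing that the timing errors can be made to average out.

**Lemma 9.** *If $\delta'\le\delta$ and $\eta\le\delta'^{\,c}$, the kit yields an $(m-c,O(N),\delta',\eta\delta'^{-c})$-kit.*

*Proof.* Use $m'=m-c$ data tracks, with the old reading rule. The main task is to build the new shifts. Put
$$S=NW,\qquad D=N^{11},\qquad q=\lceil\delta'^{-3}\rceil,\qquad M=q^{5/2}.$$

A signal is *tidy* if the work tracks read $0$ and each data track alternates runs of length at least $S$, with gaps of length at most $N^2$. We call these gaps *interfaces*. The *position* of an interface is the right end of the maximal long run on its left. If no other interface is near, its *type* records its track, its direction and the values of the other data tracks.

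*Step 1: moves.* There are two kinds of moves. Each ends by applying $\mathrm{Reg}_{100W}$ to all data tracks and clearing the work tracks.

The *transport move* shifts data track $i$ by $iS$, for every $i$. The *coupling move* for a track $i$ and a data color $v$ is as follows:

- Mask by $v$, run Flush, and run Stripes on a work track $z$.
- Repeat $D$ times: shift $z$ by $-1$ and run Flush.
- Set $u_i:=u_i\vee z$ and $z:=0$, and run Flush.
- Apply $\mathrm{Reg}_W$ to $u_i$, and mask by $v$ again.

Suppose the input is tidy. By Lemmas 8(2) and 7(3), $\mathrm{Reg}_W$ removes the stripes from each $0$-run of $u_i$, except within $5W$ of its ends. What remains is too short to hold a run after $\mathrm{Reg}_{100W}$. So a coupling move preserves all interfaces, creates none, and displaces each by $O(W)$.

A *round* consists of the transport move and all coupling moves. It displaces an interface on track $i$ by $iS\pm O(W)$, whatever the other tracks contain.

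*Step 2: coupling.* Consider two tidy signals with an interface of the same type at position $0$, and no other interface in a long window. For a suitable $(i,v)$, masking makes $u_i$ read $1$ on the left and $0$ on the right, with all other tracks $0$. We claim that this coupling move makes the two signals equal on the shortened window with probability at least $N^{-12}$.

After the first Flush they agree to the right of $2N^3$. After Stripes they agree to the right of $2N^{10}$. With probability at least $2N^{-12}$, track $z$ reads $1$ on $[D-L,D+L]$ in the first signal, and hence in both. Assume this happens.

We show by induction that after $j$ repetitions the signals agree to the right of $t_j=D-j+L/2$. One more repetition preserves agreement to the right of $t_j+N^3$. Within $3N^3$ of $t_j$, both signals read $z=1$ and all other tracks $0$, because $t_j\ge L/2\gg J$. So Flush gives agreement on $[t_j-1,t_j+N^3]$ as well.

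After $D$ repetitions, the run of $z$ covers both interfaces. After the two gates, both signals therefore read the same constant color to the left of $L-2$. The last Flush gives agreement to the left of $L-2-N^3$, and the signals still agree to the right of $L/2+N^3$. By Lemma 4, they remain equal through the rest of the move. Failures have much smaller probability than $N^{-12}$ on the windows used below, so the claim follows.

*Step 3: the mean displacement depends only on the type.* A *block* is a sequence of $q$ rounds. It has $k=O(q)$ moves, each with range and displacement less than $N^{30}/2$. Fix a type $\tau$. Call a signal *admissible for move $j$* if, within distance $(k-j+1)N^{30}$ of an interface of type $\tau$, it is tidy and has no other interface.

For such a signal, consider the expected displacement during moves $j,\dots,k$. We stop counting just before the first move that breaks admissibility or causes a displacement larger than Step 1 allows. Let $\Delta_j$ be the supremum minus the infimum of this expectation over admissible signals.

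Translate any two admissible signals to the same position and execute move $j$. This gives $\Delta_j\le\Delta_{j+1}+O(S)$. Once per round, Step 2 gives the stronger bound
$$\Delta_j\le(1-N^{-12})\Delta_{j+1}+O(S),$$
because signals that have become equal stay equal. Failures contribute at most $\eta q^2N^{O(1)}\le1$ to these bounds. Hence $\Delta_1=O(SN^{12})$.

So there is a number $a_\tau$ such that the mean displacement in a block is $a_\tau\pm N^{O(1)}$ for every admissible input. The error does not grow with $q$.

*Step 4: equal speeds.* A *cycle* runs through all data colors $v$. For each one it masks by $v$, runs a block, and masks by $v$ again. An interface on track $i$ takes every type on that track exactly once.

Call an interface *isolated* if, at the start of the cycle, no other is within $qN^{31}$. Its conditional mean displacement in the cycle is then
$$V_i\pm N^{O(1)},\qquad\text{where}\quad V_i=\sum_{\tau\text{ on track }i}a_\tau=2^{m'}q\,(iS\pm O(W)).$$
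We round each $V_i$ to a whole number of steps.

*Step 5: the new shift.* Apply $\mathrm{Reg}_M$ to all data tracks. Then apply Reg at scales $M/100,M/200,M/400,\dots$, ending at a scale in $[W,2W]$. At each scale the current gaps are too short to hold a new run. After clearing the work tracks, the signal is tidy. Its runs have length at least $M/10-o(M)$, and every input run of length at least $4M$ has lost only $o(M)$.

Now run $m'-1$ *stages* of $q^2$ cycles each. After each stage, permute the contents of tracks $1,\dots,m'-1$ cyclically, using a work track that is then cleared. The *deviation* of an interface is its displacement minus the sum of the relevant $V_i$. Stop the analysis at the first failure, or when some deviation exceeds $M/100$. Until then, interfaces on the same track are at least $M/20$ apart.

Within a stage, interfaces on different tracks move relative to each other in a fixed direction, by at least $qS/2$ per cycle. So a given interface meets $O(1+q^3S/M)$ others, and each spoils its isolation for $N^{O(1)}$ cycles. These cycles contribute at most $q^{3/2}N^{O(1)}$ to its deviation.

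There are $O(q^2)$ isolated cycles. Each contributes $O(qS)$, with conditional mean at most $N^{O(1)}$ in absolute value. By Azuma's inequality, their total stays below $q^2N^{O(1)}$, except with probability $e^{-\Omega(N^2)}$.

Both contributions are $o(M)$. Hence, without failures, no deviation ever reaches $M/100$.

The contents of tracks $1,\dots,m'-1$ all have the nominal displacement $q^2\sum_{i<m'}V_i$, which we include in the delay. Track $m'$ moves farther, by
$$\ell'=q^2\sum_{i<m'}(V_{m'}-V_i)=\Theta(q^3S).$$
Take $\ell'$ as the new unit. The program shifts track $m'$ with jitter at most $2M/\ell'\le\delta'$. It has $O(\ell')$ calls, so its memory and delay are $O(N)$ new units. Other tracks are shifted by swapping them with track $m'$ before and after.

The gates, dials, source and sink are unchanged. The new eraser first clears the work tracks. The new resolver is the old one followed by $\mathrm{Spread}_{2\ell'}$. A union bound over calls and old unit intervals gives error at most $\eta q^{O(1)}N^{O(1)}\le\eta\delta'^{-c}$. ∎

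### C. Reducing the Error Probability

**Lemma 10.** *The kit yields an $(m-c,O(N),O(\delta),\eta^2\delta^{-c})$-kit.*

*Proof.* The new unit is $\ell'=\lceil N^3/\delta\rceil$ old units. We continue to measure in old units. Each program below has $O(\ell')$ calls, so its accumulated $\delta$-jitter is $O(N^3)$.

Two given failures in different calls, or more than $2N^3$ apart in the same call, have joint probability $O(\eta^2)$. So, except with probability $\eta^2\delta^{-O(1)}$, all failures in the relevant window lie in one call and in one interval of length $O(N^3)$. We call this a *fault*. It suffices to tolerate one fault.

Let $r$ be a sufficiently large constant multiple of $N^3$, and put $s=10r$ and $w=1000s$. In the new code, a track reads $b$ at $t$ if in the old code it reads $b$ on $[t-w,t+w]$ outside one interval of length $r$. We call the exceptional interval a *defect*. Along a run of the new code, defects are more than $w$ apart.

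*The filter.* Let $\Phi_s$ replace a track by the majority of itself and two copies shifted by $\pm s$. Let $\Phi$ apply $\Phi_s$ and then $\Phi_{10s}$ to each data track. Consider a run with isolated defects, away from its ends. Without a fault, $\Phi_s$ removes the defects, because their three copies are disjoint.

Suppose there is a fault at position $t_0$. If it occurs before this track's $\Phi_{10s}$, the damage entering $\Phi_{10s}$ lies within $s+O(N^3)$ of $t_0$, and is removed. If it occurs during $\Phi_{10s}$, the three copies are damaged only near $t_0+t_1$, $t_0$ and $t_0-t_2$, for some $t_1,t_2\ge0$. Two of these can overlap only near $t_0$. A later fault also damages only a neighborhood of $t_0$.

Thus $\Phi$ leaves no damage if it has no fault. Otherwise it leaves damage only within $O(N^3)$ of the fault.

*Gates, shifts, dials, source and sink.* A new gate, dial or sink is $\Phi$ followed by the old one. A new shift is $\Phi$ followed by $\ell'$ old shifts. The source is unchanged. Each output track has at most one defect, of length $O(N^3)\le r$. The new jitter is $3w/\ell'=O(\delta)$.

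*Eraser.* Run the following twice: apply $\Phi$, clear the work tracks, and call the old eraser. Except with probability $\eta^2\delta^{-O(1)}$, each of the two executions has at most one fault, and one of the halves has no failure in either execution. That half makes the signals equal, and they stay equal by Lemma 4.

*Resolver.* Here we must prevent a fault from growing into a long false $1$-run. Put $a=2\ell'$, and let $T$ be the following program on the track $u$:

- Apply $\Phi$. Set $y:=u$, resolve $y$, set $z:=y$, and apply $\mathrm{Spread}_{2a}$ to $y$.
- Apply $\Phi$. Set $z:=z\wedge u$, resolve $z$, apply $\mathrm{Spread}_a$ to $z$, and set $u:=y\wedge z$.

Even with a fault, $T$ preserves $1$-runs up to one defect and a loss of $O(w)$ at the ends.

Suppose next that $u$ reads $0$ on $[t-3a,t+3a]$ apart from isolated defects. If the second line has no fault, $z$ ends up reading $0$ near $t$. If it has the fault, $y$ ends up reading $0$ near $t$, apart from one defect. Either way, $u$ reads $0$ at $t$ in the new code.

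Now run $T$ without a fault on an arbitrary input. A point where the final $z$ does not read $0$ lies within $a+O(N^3)$ of a $1$-run provided by the first resolver, so $y$ reads $1$ around it. Therefore $u$ inherits the runs of $z$. Every point reads $0$ or lies within $O(N^3)$ of a $1$-run of length $2a-O(N^3)$.

The new resolver is $T$ executed twice. If the second execution has no fault, the guarantee follows from the last paragraph. Otherwise the first has no fault. It leaves either $0$ on all of $[t-4a,t+4a]$, or a $1$-run of length $2a-O(N^3)$ within $5a$ of $t$. The second execution then leaves $0$ at $t$, or a $1$-run of length at least $3\ell'$, in the new code. ∎

### D. Recovering the Work Tracks

**Lemma 11.** *The kit yields a $(2(m-c),O(N),N^c\delta,\eta\delta^{-c})$-kit.*

*Proof.* Use data tracks $d_1,\dots,d_{m-c}$ and two selector tracks $\sigma_0,\sigma_1$. The new tracks are the pairs $(j,e)$ with $e\in\{0,1\}$. Put $g=N^6$. Track $(j,e)$ reads

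- $1$ at $t$ if $[t-W,t+W]$ contains an interval of length $2g$ on which both $\sigma_e$ and $d_j$ read $1$;
- $0$ at $t$ if every point of $[t-W,t+W]$ is the center of a $0$-run of length $2g$ on $\sigma_e$ or on $d_j$.

The new unit is $\ell'=\lceil1/\delta\rceil$ old units.

To *unpack* $(j,e)$, write $\sigma_e\wedge d_j$ on a work track and apply $\mathrm{Spread}_{2W}$. This recovers the new track with jitter $3W$, provided that $\sigma_e$ and $d_j$ have so far suffered jitter less than $g/2$. In all programs below, that jitter is $O(J)$.

To *repack*, run Stripes on a work track $z$ and apply $\mathrm{Reg}_{L/2}$ to $z$. For each $j$, unpack $(j,0)$ and $(j,1)$ to work tracks $v_0,v_1$, and set
$$d_j:=(\neg z\wedge v_0)\vee(z\wedge v_1).$$
Then set $\sigma_1:=\mathrm{Shrink}_{L/2}(z)$ and $\sigma_0:=\mathrm{Shrink}_{L/2}(\neg z)$. Finally, replace each $\sigma_e$ by $\sigma_e\wedge\bigvee_jd_j$.

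We check that this stores $v_1$ in $(j,1)$ with jitter $O(W)$. The case of $v_0$ is symmetric. Where $v_1$ reads $1$, every interval of length $W$ contains a $1$-run of $z$ of length $2L-O(N)$, and $\sigma_1$ and $d_j$ read $1$ on its middle third.

Where $v_1$ reads $0$, consider any point $t$. If $z$ has a $0$-run of length $2$ within $L/4$ of $t$, then $\sigma_1$ reads $0$ on $[t-2g,t+2g]$. Otherwise, by Lemma 7(1), $z$ reads $1$ within $L/5$ of $t$, so $d_j$ reads $0$ on $[t-2g,t+2g]$. Neither case assumes anything about the other new tracks.

Each new gate, shift, resolver or dial first unpacks its operands. It then applies, respectively, the old gate, $\ell'$ old shifts, the old resolver followed by $\mathrm{Spread}_{2\ell'}$, or the old dial. It finally repacks, using the result in place of the target track. Unpacking and repacking add jitter $O(W/\ell')\le N^c\delta$ in new units.

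The new source repacks the old source's track. The new sink unpacks before calling the old sink.

The new eraser repacks, clears the work tracks, and calls the old eraser. Where all new tracks read $0$, repacking makes every $d_j$ read $0$, and then both selectors too. So the old eraser's guarantee applies.

Each program has $O(\ell')$ calls, and a union bound gives the error. ∎

### E. Proof of Proposition 6

Apply Lemma 9 with $\delta'=N^{-4c}$, then Lemma 10 three times, then Lemma 11. The second parameter stays $O(N)$, and (1) holds at each application.

| After | Tracks | Jitter | Error |
|---|---|---|---|
| Start | $10c$ | $N^{-c}$ | $N^{-12c^2}$ |
| Lemma 9 | $9c$ | $N^{-4c}$ | $N^{-8c^2}$ |
| Lemma 10, three times | $6c$ | $O(N^{-4c})$ | $N^{-36c^2}$ |
| Lemma 11 | $10c$ | $O(N^{-3c})$ | $N^{-32c^2}$ |

The last line is an $N^2$-kit. Every program has polynomially many calls in $N$. Each application adds to the sink error only the probability of a failure in the part placed before the old sink, which is at most $1/N$. ∎

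## V. Hardness of Local Policy Search

*Proof of Theorem 3.* Fix the kits used for Theorem 1, with sink errors and $\varepsilon$ much smaller than $\gamma$. Given a 3-CNF formula, take the first $N$-kit for which $\sqrt N$ exceeds the size of the formula. Since $N$ is squared at each level, both $N$ and the gadget sizes are polynomial in the size of the formula. Put $w=N^3$ and build the following program.

*Markers.* Run Stripes on $z$ and apply $\mathrm{Reg}_{L/2}$. Set $e:=z\wedge\neg z'$, where $z'$ is $z$ shifted by $w$. Up to $O(N)$ at their ends, $e$ reads $1$ on intervals of length $w$, called *markers*, and $0$ elsewhere. Consecutive markers are between $L/20$ and $3W$ apart.

*Assignment.* Set a track $f$ to $0$. For each variable, call a fresh dial on a track $y$ and apply $\mathrm{Reg}_{N^4}$ to $y$. For $y'=y$ and then for $y'=\neg y$, set
$$f:=f\vee\big(e\wedge\mathrm{Shrink}_{2w}(y')\big)$$
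and shift $f$ by $3w$. Each marker now has one slot on $f$ for each literal. The accumulated jitter is $O(N^{3/2})=o(w)$, so the slots stay separate.

*Evaluation.* For each clause, shift copies of $f$ so that its three slots lie on the marker, and AND their disjunction into $e$. Finally apply $\mathrm{Spread}_{3W}$ to $e$, copy it to track $1$, and call the sink.

Let the action of each marked agent in the variables' dials be its parameter. All other actions have no effect. The parameter matters only in state $0$, so every local policy is a setting of these dials.

If the formula is satisfiable, set the dials to a satisfying assignment. Then $e$ reads $1$ in the middle of every marker, and the sink receives $1$.

Suppose it is unsatisfiable, and fix any policy. For each marker and variable, Lemma 7(1) gives a long run of $y$ within $O(N)$ of the marker's midpoint. So at least one of the two literal slots reads $0$ throughout. At each marker, choose one such literal per variable and declare it false. Some clause has only false literals, so $e$ ends up reading $0$ there. Hence the sink receives $0$.

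The probability of any relevant failure is $\eta N^{O(1)}$. Attach many leaves to the last agent. Each copies it with probability $1-\varepsilon$ and earns reward $r_i(s_i)=s_i$. All other rewards are $0$. With polynomially many leaves, the optimum is at least $(1-\gamma)n$ in the first case and at most $\gamma n$ in the second.

The gadgets depend only on $N$ and can be supplied as advice. Every agent has memory at most $1/(2\varepsilon)$. By Lemma 4, rounding the probabilities to $O(\log n)$ bits therefore changes the reward per agent arbitrarily little. This proves the first assertion.

Lemma 4 also lets us estimate the reward of a given policy by a polynomial-time simulation. Randomness can be replaced by advice, so the second assertion follows. ∎

## VI. Conclusion

Binary states, one-directional dependence and uniformly positive noise do not together imply any decay of influence, and they do not make local policy search tractable. Guarantees for average-reward methods therefore need further assumptions, such as those of [1], [3], [4], even on trees.

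Our instances are highly structured, and our $\varepsilon$ is very small and not computed. They do not contradict the simulations in [1], which use randomly drawn parameters. The construction needs different agents to follow different rules, so it leaves the homogeneous binary positive rates problem open.

## References

[1] G. Qu and N. Li, "Exploiting fast decaying and locality in multi-agent MDP with tree dependence structure," arXiv:1909.06900, 2019.

[2] G. Qu, A. Wierman, and N. Li, "Scalable reinforcement learning of localized policies for multi-agent networked systems," *L4DC*, 2020.

[3] G. Qu, Y. Lin, A. Wierman, and N. Li, "Scalable multi-agent reinforcement learning for networked systems with average reward," arXiv:2006.06626, 2020.

[4] S. Chakraborty, A. K. Rege, C. Monteleoni, and L. Chen, "A unified framework for locality in scalable MARL," arXiv:2602.16966, 2026.

[5] Y. Zhang, Y. Murthy, L. Shi, and A. Wierman, "Finite-sample convergence in networked average reward MARL: Decentralization pitfalls and entropy remedies," arXiv:2611.04072, 2026.

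[6] B. S. Tsirelson (Cirel'son), "Reliable storage of information in a system of unreliable components with local interactions," *Lecture Notes in Mathematics*, vol. 653, 1978.

[7] P. Gács, "Reliable cellular automata with self-organization," *J. Stat. Phys.*, vol. 103, 2001.

[8] L. Gray, "The positive rates problem for attractive nearest neighbor spin systems on Z," *Z. Wahrsch. Verw. Gebiete*, vol. 61, 1982.

[9] M. Głuchowski and G. Menz, "Ergodicity without monotonicity: patch-positive spin systems," arXiv:2611.17861, 2026.

[10] J. von Neumann, "Probabilistic logics and the synthesis of reliable organisms from unreliable components," *Automata Studies*, 1956.

[11] S. Balasubramanian, M. Davydova, and E. Lake, "A local automaton for the 2D toric code," arXiv:2412.19803.

[12] S. Friedrichs, M. Függer, and C. Lenzen, "Metastability-containing circuits," *IEEE Trans. Comput.*, vol. 67, 2018.

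[13] J. Serra, *Image Analysis and Mathematical Morphology*, Academic Press, 1982.

[14] L. Viola, E. Knill, and S. Lloyd, "Dynamical decoupling of open quantum systems," *Phys. Rev. Lett.*, vol. 82, 1999.

[15] M. S. Keane and G. L. O'Brien, "A Bernoulli factory," *ACM Trans. Model. Comput. Simul.*, vol. 4, 1994.

## Appendix

### A. Operations on Step Functions

We first work in continuous time on $[0,H]$, with every agent started in state $0$. An agent switches on at rate $\alpha(x(t))$ and off at rate $\beta(x(t))$. Here $\alpha,\beta$ are affine and nonnegative on $[0,1]$, with $\alpha+\beta>0$. Its memory is $1/\min(\alpha+\beta)$.

We allow inputs in the space $\mathcal X$ of measurable maps $[0,H]\to[0,1]$. This space is compact under the metric
$$d(x,x')=\sup_t\Big|\int_0^t(x-x')\Big|.$$
The output law of an agent is continuous in its input. Indeed, the Poisson processes that set and reset its state depend continuously on their integrated intensities. The same therefore holds for a cascade.

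A possibly random operation $\Psi$ on step functions has *cost* at most $\mu$ if the following holds. For every law of the input $u$ and every $\xi>0$, some cascade of memory at most $\mu+\xi$ has an output that can be coupled with $\Psi(u)$, given $u$, at expected distance at most $\xi$.

Cost bounds pass to pointwise limits in law, by dominated convergence. Costs add under composition. To see this, first choose the second cascade, for the law of its ideal input. Its output law is uniformly continuous on $\mathcal X$, so it suffices to make the first cascade accurate enough.

We name two kinds of agents. A *sampler* of rate $\Lambda$ has $\alpha=\Lambda x$ and $\beta=\Lambda(1-x)$. It copies a binary input at the times of a Poisson process. A *lag* with rates $(r,K)$ has $\alpha=rx$ and $\beta=K(1-x)$.

**Lemma 12.** *For every finite $V\subset[0,1]$ and every $f:V\to[0,1]$, the operation $u\mapsto f\circ u$ on $V$-valued step functions has cost $0$.*

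*Proof.* Let $\mathcal F$ be the set of such maps with cost $0$. It is closed. If a cascade has stationary mean output $f(v)$ on the constant input $v$, then $f$ has cost $0$: multiply all rates by a large constant and use the ergodic theorem. Single agents give all affine self-maps of $[0,1]$ and the maps $v\mapsto Cv/(Cv+1-v)$.

On input $v$, a sampler of rate $1$ is on with probability $v$. The time since its last switch is exponential, with rate $1-v$ if it is on and rate $v$ if it is off. Follow it by $k$ lags with rates $(1/2,K)$, and let $K\to\infty$. The mean output tends to $v(3-2v)^{-k}$. Put $v=1/2+z/k$ and compose with the map above for $C=2^{k+1}$. As $k\to\infty$ we obtain $e^z/(1+e^z)$.

Let $\mathcal G$ be the closure in $\mathbb R^V$ of $\{af+b:f\in\mathcal F,\ a,b\in\mathbb R\}$. We have shown that $e^h/(1+e^h)\in\mathcal F$ for all $h\in\mathcal G$. It remains to prove $\mathcal G=\mathbb R^V$.

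Follow the sampler by an agent with $\alpha=Kx$ and $\beta=Kx+1-x$, and then by a lag with rates $(\sqrt K,K^2)$. As $K\to\infty$, the output is on just when the sampler is off and the second agent is on. This has probability
$$g(v)=(1-v)\cdot\frac12\cdot\frac{v}{1+v}.$$
At $v_*=\sqrt2-1$ we have $g'=0$ and $g''\ne0$. Expanding $g(v_*+\xi h)$ as $\xi\to0$ shows that $\mathcal G$ is closed under squaring.

Hence $\mathcal G$ is closed under $h\mapsto e^h=\lim(1+h/2^k)^{2^k}$. It is also closed under $h\mapsto\cos h$, which is the limit of $k$ iterations of $z\mapsto2z^2-1$ started at $1-h^2/(2\cdot4^k)$.

For all but countably many $a$, the numbers $e^{av}$, $v\in V$, are rationally independent. By Kronecker's theorem, the vectors $(\cos(te^{av}))_{v\in V}$, $t\in\mathbb R$, are then dense in $[-1,1]^V$. So $\mathcal G=\mathbb R^V$. ∎

We may now use any finite set of colors, coded by distinct numbers, and recolor pointwise at no cost. In this appendix, a *run* is a maximal interval of constant color. Let $E_{b\to b'}(\tau)$ recolor as $b'$ the first $\tau$ time units of every $b$-run that starts at a positive time, or the whole run if it is shorter.

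**Lemma 13.** *Let $0<\theta<1$ and $\alpha_0+\beta_0>0$. In each $b$-run, start an independent two-state chain with on and off rates $\alpha_0,\beta_0$. It starts on with probability $\theta$, except that it starts off at time $0$. Recoloring $b$ as $b'$ while the chain is on has cost at most $1/(\alpha_0+\beta_0)$. Moreover, $E_{b\to b'}(\tau)$ has cost at most $2\tau$.*

*Proof.* Code $b$ by $0$ and the other colors by distinct $v>0$. Use an agent with
$$\alpha(x)=(1-x)\alpha_0+xK\theta,\qquad\beta(x)=(1-x)\beta_0+xK(1-\theta),$$
followed by a lag with rates $(K,K^2)$, and let $K\to\infty$. On $b$-runs the output follows the stated chain. On a run with value $v>0$ it converges weakly to $\theta/(1+v(1-\theta))$. These numbers are distinct and differ from $0$ and $1$, so Lemma 12 restores the other colors.

For the last claim, take $\theta=1/2$, $\alpha_0=0$ and $\beta_0=\kappa$, and repeat $\lfloor2\kappa\tau\rfloor$ times. Each repetition removes an initial piece of mean length $1/(2\kappa)$. Let $\kappa\to\infty$ and use the law of large numbers. ∎

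From now on, colors are vectors of binary tracks. The *dilation* of a track $u_i$ by $\tau$ is $t\mapsto\max_{[t-\tau,t]}u_i$. Its *erosion* is the corresponding minimum. Functions are extended as constants to the left of $0$.

**Lemma 14.** *Shifting one track by $\tau$, dilating it by $\tau$, or eroding it by $\tau$ has cost $O(\tau)$. So does writing on a spare track the indicator of $\bigcup_p[p,p+\tau)$, where $p$ ranges over a Poisson process whose rate is any given function of the current color. The constants depend only on the number of tracks.*

*Proof.* We first let a run learn the color before it. Suppose all $b$-runs start at positive times and have length at most $h$. We recolor as $b'$ exactly those that are preceded by an $a$-run. With fresh colors $d,f$ and a small $\sigma$, repeat the following $\lceil h/\sigma\rceil+1$ times:
$$E_{b\to a}(\sigma^3),\quad E_{b\to d}(\sigma),\quad E_{a\to d}(\sigma^3),\quad E_{d\to b}(\sigma),\quad d\mapsto f.$$

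Consider a $b$-run not preceded by $a$. Its new $a$-piece starts a run, so it turns into $d$. The $d$-run then has length $\sigma+\sigma^3$, and leaves a thin $f$-marker at distance $\sigma$ from the start. Later repetitions treat the remainder in the same way. The run is eventually cut into pieces shorter than $2\sigma$.

If the $b$-run is preceded by $a$, its new $a$-piece merges with that run and is not turned into $d$. No marker appears.

For a fixed input and small $\sigma$, all other changes lie within $O(\sigma^2)$ of the original jumps. Now apply $E_{b\to f}(2\sigma)$, then $b\mapsto b'$, then $f\mapsto b$. As $\sigma\to0$ this gives the desired operation, at cost $O(h)$.

For a general input, use $E$ to give the first $h$ time units after each jump a starred copy of their run's color. For each starred color in turn, apply the operation above against every possible preceding color. At cost $O(h)$, each initial piece is now labeled with its own color and the preceding color.

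On these pieces, set track $i$ to its preceding value. Each jump of track $i$ moves forward by $h$, or to the next jump of any track if that is closer. Repeat $\tau/h$ times. A jump loses at most $h$ for each jump it passes, so as $h\to0$ we obtain the shift. Moving only the jumps from $1$ to $0$ gives the dilation, and negation gives the erosion.

For the last claim, apply Lemma 13 to each color, with $\alpha_0$ its given rate and with $b'$ the same color with the spare track on. Dilate the spare track by $\tau$. Then let $\theta\to0$ and $\beta_0\to\infty$. ∎

### B. Proof of Proposition 5

Put $m=10c$, $\delta=N^{-c}/2$, $\eta=N^{-12c^2}$ and $H=3N$. We analyze unit intervals near time $2N$. Fix $\xi$ much smaller than $\eta\delta/N$. We then choose, in this order, a small width $w$, a large sampling rate $\Lambda$, the accuracy of the cascades, and the time step.

**Encoding.** Let $v$ be a step function with $m$ tracks, and put $F=(2m+4)w$. Take a Poisson process of rate $1/F$, keep its points $p$ with $v(p)\ne0$, and form $\bigcup_p[p,p+F)$. Start a *frame* at the left end of each component. Measured from the start of a frame, $\mathrm{Enc}(v)$ equals

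- $1$ on the *header* $[0,3w)$;
- the current value of $v_i$ on the *slot* $[(2i+2)w,(2i+3)w)$, for $1\le i\le m$;
- $0$ elsewhere.

Frames do not overlap, and $\mathrm{Enc}(v)=0$ outside them. For small $w$, with probability at least $1-\xi$, every interval of length $\delta/20$ on which $v\ne0$ contains a whole frame.

**Decoding.** Given a binary step function $y$, mark the times at which it has been $1$ for a duration in $[2w,2.1w)$. Shift the marks by $(2i+0.4)w$, intersect with $\{y=1\}$, and dilate by $\delta/5$. This is track $i$ of $\mathrm{Dec}(y)$.

Both maps use a bounded number of tracks and of operations from Lemmas 12 and 14. So their costs are $O(1)$, independently of $N$, $\xi$ and $w$.

**Reading rule.** Feed $x$ to a sampler of rate $\Lambda$ started at time $t-1$, and apply Dec to its output. Track $i$ of $x$ reads $b$ at $t$ if, with probability at least $1-\xi$, the decoded track equals $b$ on $[t-\delta/10,t+\delta/10]$.

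Choose $\Lambda$ so that, with probability at least $1-\xi/2$, every interval of length $w/10$ in a window of length $H$ contains a sample. Suppose that this happens and that all samples agree with $\mathrm{Enc}(v)$. Then only headers create marks, and the shifted marks pick up values sampled in the correct slots.

Consequently, on the above event for the frames, the following holds:

$(\ast)$ If $\|x-\mathrm{Enc}(v)\|_{L^1}\le\xi/(2\Lambda)$ and $v_i=b$ on $[t-\delta/2,t+\delta/2]$, then track $i$ of $x$ reads $b$ at $t$.

**Gadgets.** Each gate, shift, resolver and dial is a sampler of rate $\Lambda$, followed by a cascade of memory $O(1)$ that approximates $\mathrm{Enc}\circ\Psi\circ\mathrm{Dec}$.

- For a gate or a shift, $\Psi$ is the exact operation.
- For a resolver, $\Psi$ dilates the track by $4$.
- For a dial, $\Psi$ overwrites the track with $\bigcup_p[p,p+\delta)$. The Poisson rate in each color is $\lambda\Lambda'$, with a separate parameter $\lambda\in[0,1]$ for each color. The constant $\Lambda'$ is so large that the union covers $[1,H]$ with probability at least $1-\xi$ when all parameters are $1$. Each parameter enters only the rate $\alpha_0$ of one agent from Lemma 13.

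The approximation can be made uniform over all inputs. On the event that the sampler takes at most $k$ samples, the law of its output is at most $2^k$ times its law on the constant input $1/2$. So it suffices to approximate well for that one law. Closeness in $d$ to a binary step function with a bounded number of jumps gives closeness in $L^1$. We can therefore ensure the $L^1$ bound in $(\ast)$ with probability at least $1-\xi$, for every input.

The approximation can also be made uniform over dial parameters. Changing them by $h$ changes the law of an execution by $O(\Lambda'Hh)$ in total variation, whatever the other agents are. So a finite grid of parameters suffices, and the other agents can be chosen for all grid points at once.

Now consider any input. With probability $1-O(\xi N/\delta)$, the decoded sampler output agrees with everything that the input reads in the relevant window. The operation $\Psi$ acts exactly on this step function, and $(\ast)$ transfers the result to the readings of the output. This proves the guarantees for gates, shifts and dials. For the resolver, every $1$ of the dilated track lies in a run of length at least $4$, which gives its guarantee.

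The source samples its input and encodes it as track $1$. The sink samples its input, decodes track $1$, and passes the result through a sampler of rate $1$.

The eraser consists of two copies of the identity gate, so its jitter is $2\delta=N^{-c}$. If all tracks read $0$ on $[t-N,t+N]$, the first copy creates no frames on $[t-N/2,t+2]$. Its output there has $L^1$ norm at most $\xi/(2\Lambda)$. With probability $1-O(\xi)$, the second sampler then behaves on this interval exactly as it would on the zero input. After discretization, Lemma 4 makes any two such executions agree on $[t,t+1]$, except with additional probability $2^{-\Omega(N)}$.

**Discrete time.** Let a unit consist of $\ell$ steps. Replace each rate $\alpha$ by the switching probability $\max(\alpha/\ell,\ell^{-2})$. There are finitely many agents, with bounded rates. So, as $\ell\to\infty$, the discrete and continuous executions on $[0,H]$ can be coupled, uniformly in the input and the dial parameters, to make the same switches within $O(1)$ steps of each other with probability tending to one. All the estimates above therefore persist for large $\ell$, and memories remain $O(1)$ units.

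Finally, by Lemma 4, starting from state $0$ at time $0$ instead of in the infinite past changes the output after time $N$ with probability $2^{-\Omega(N)}$. This is much less than $\eta$. We obtain an $N$-kit with zero delays, sink error at most $1/N$, and $\varepsilon=\ell^{-2}$. ∎
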